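# Ordered Risk Minimization with Random Floors: Wait-and-Judge Certificates for Convex Expected Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordered risk bounds the expected loss of a decision fixed in advance, but it can fail badly at its own minimizer. We repair this for iid data and convex losses with a known upper bound. We place an independent exponential floor under each training loss and solve the resulting convex program, whose solution is assumed unique after a convex tie-break. A fixed penalty is then added to the upper bound and to every loss that ends exactly on its floor. The ordered risk of these corrected losses, with Burg-divergence radius $\log(4n/\delta)/n$, bounds the expected cost of the solution with confidence $1-\delta$. No dimension, Lipschitz constant or covering number enters. The corrected losses are also exactly unbiased for the expected cost at sample size $n-1$. For losses in $[0,1]$ we bound the conservatism of the certificate and remove the $\log n$ by randomizing the sample size. Without floors, the Burg and Kullback–Leibler ordered risks can fail with only two decision variables.

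## I. Introduction

A decision computed from data usually looks better on those data than it is. Coppens and Patrinos [1] propose *ordered risk minimization* as a remedy. They replace the sample average by a worst-case expectation over a permutation invariant set of weights, and calibrate that set to give an upper confidence bound on the mean. Their guarantee holds for each fixed decision. It does not cover the decision that the method returns.

The fixed-decision problem has since advanced considerably. Vlassis and Thomas [2] proved the validity of Gaffke's bound. Ming et al. [3] showed that a Burg-divergence ball of radius $\log(1/\delta)/n$ suffices. For an optimized decision, the sharp calibrations of Duchi, Glynn and Namkoong [4] and of Lam [5] are asymptotic, while finite-sample versions such as [6] pay for the complexity of the loss class. Sample splitting and online-to-batch conversion [7] avoid this price, but they score each decision only on data that were not used to compute it.

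Scenario optimization shows what a better answer could look like. In the *wait-and-judge* theory of Campi and Garatti [8], [9], one solves the program once, counts the samples that support the solution, and obtains a certificate from this count in any dimension. That theory and its recent extensions [10], [11] concern violation probabilities. The cost distribution of a min-max solution is treated in [12], but min-max solutions need not have small expected cost. For expected costs, optimism corrections are available in Gaussian models [13] and asymptotically [14].

This paper gives a finite-sample, distribution-free wait-and-judge theory for expected costs. We assume iid data, convex losses bounded above, and a unique solution after tie-breaking. Each loss receives a random floor with rate $\lambda$, and we observe the $k$ samples that end exactly on their floors. We prove the following.

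- After $1/\lambda$ is added to these $k$ losses and to the upper bound, the radius $\log(4n/\delta)/n$ certifies the optimized decision in any dimension (Theorem 4).
- The correction has exactly the right size on average (Theorem 3). For losses in $[0,1]$ we also bound the excess of the certificate over the true cost (Theorem 7).
- For convex losses on $\mathbb R^d$ with values in $[0,1]$ on the feasible set, a variant with randomized sample size has certified excess risk at most $6\sqrt{(d+\log(3/\delta))/n}$, with confidence $1-2\delta$ (Corollary 10). No Lipschitz bound or regularizer is needed.

The certified decision solves the floored program, not the deterministic program of [1]. Proposition 12 shows that some such change is needed. Our bounds are of Chernoff type, and we claim no improvement over [2], [3] for a fixed decision.

Two devices come from [8], [9]: summing over the set of samples that determine the solution, and comparing different sample sizes. The new step is to compare different *laws of the floors*. It resembles the change-of-intensity argument for stopping sets [15]. Its first-order case is the Stein–Hudson identity for the exponential law [16], and counts of exactly fitted points are known as degrees of freedom in quantile regression [17].

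Section II states the problem. Section III proves the identity behind our results, Section IV solves the calibration problem, and Section V treats examples.

*Notation.* Let $[n]=\{1,\dots,n\}$ and $[x]_+=\max(x,0)$. The probability simplex $\Delta^{n+1}$ has coordinates $\mu_0,\dots,\mu_n$. The geometric mean of nonnegative numbers $x_i$ is $\operatorname{GM}(x_i)$, and $\operatorname{Bin}(n,p)$ is a binomial variable. Throughout, $\delta\in(0,1)$.

## II. Problem Statement

The goal is to minimize $R(\theta)=\mathbb E[\ell(\theta,\xi)]$ over $\theta\in\Theta$, given iid samples $\xi_1,\dots,\xi_n$. Write $\ell_i(\theta)=\ell(\theta,\xi_i)$.

**Assumption 1.** The set $\Theta$ is a convex subset of a real vector space. Each $\ell(\cdot,\xi)$ is convex and continuous along line segments, $\ell\le1$, and $R$ is finite.

As in [1], no lower bound on the loss is required unless one is stated. Fix a convex regularizer $r:\Theta\to\mathbb R$, possibly zero, and a rate $\lambda>0$. Draw $u_1,\dots,u_n$ independently of each other and of the data, with $\mathbb P[u_i>u]=e^{-\lambda u}$. The *floored program* is

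$$
\operatorname*{minimize}_{\theta\in\Theta}\quad r(\theta)+\sum_{i=1}^n\max\{\ell_i(\theta),\,1-u_i\}. \tag{1}
$$

This convex program connects two proxy costs of [1]. The Anderson bound used there equals
$$\min_{u\ge0}\Big\{\gamma u+\frac1n\sum_i\max\{\ell_i(\theta),1-u\}\Big\},$$
which has one common floor. Averaging a term of (1) over its floor instead gives $1-1/\lambda+e^{\lambda(\ell_i(\theta)-1)}/\lambda$, the exponential loss dual to the Kullback–Leibler divergence.

**Assumption 2.** For every finite list of pairs $(\xi_i,u_i)$ with $u_i>0$, including the empty list, (1) has exactly one solution, if necessary after minimizing a convex tie-break function over its minimizers. The tie-break and $r$ are the same for all lists. The solution is measurable in the list, and $\ell$ is jointly measurable.

Existence and uniqueness hold, for example, when $\Theta\subset\mathbb R^d$ is compact, $r$ and the losses are continuous, and the tie-break is $\|\theta\|^2$.

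Let $\hat\theta$ be the solution. We call sample $i$ *hidden*, *tied* or *exposed* at $\theta$ according as $\ell_i(\theta)$ is below, equal to or above its floor $1-u_i$. When no point is named, these terms refer to $\hat\theta$. Let $k$ be the number of tied samples. The *corrected losses* and their upper bound are

$$
z_i=\ell_i(\hat\theta)+\frac{\mathbf 1\{i\text{ is tied}\}}{\lambda},\qquad B=1+\frac1\lambda .
$$

We evaluate them with the Burg-divergence ambiguity set, which is invariant under permutations of the samples:

$$
\mathcal A_\alpha=\Big\{\mu\in\Delta^{n+1}:-\frac1n\sum_{i=1}^n\log(n\mu_i)\le\alpha\Big\},\qquad
\rho_\alpha(z)=\max_{\mu\in\mathcal A_\alpha}\Big\{\mu_0B+\sum_{i=1}^n\mu_iz_i\Big\}.
$$

By a known duality, proved for completeness in Appendix A,

$$
\rho_\alpha(z)=\inf_{\eta\ge B}\rho_{\alpha,\eta}(z),\qquad \rho_{\alpha,\eta}(z):=\eta-e^{-\alpha}\operatorname{GM}(\eta-z_i). \tag{2}
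$$

Our *calibration problem* is to find a radius $\alpha$, depending only on $n$ and $\delta$, such that

$$
\mathbb P\big[R(\hat\theta)\le\rho_\alpha(z)\big]\ge1-\delta . \tag{3}
$$

The probability is over the data and the floors. Assumptions 1 and 2 are in force for all results about (1).

## III. Statistical Framework

We work with the margin $y(\theta,\xi)=1-\ell(\theta,\xi)\ge0$ and its mean $m(\theta)=1-R(\theta)$. With $y_i(\theta)=y(\theta,\xi_i)$, sample $i$ is hidden at $\theta$ exactly when $u_i<y_i(\theta)$. For $S\subseteq[n]$, let $\hat\theta_S$ be the solution computed from the samples in $S$.

Convexity enters this section only through the following lemma.

**Lemma 1.** *The solution $\hat\theta$ is unchanged if we delete hidden samples, add samples that are hidden at $\hat\theta$, or move the floors of exposed samples while keeping them exposed at $\hat\theta$.*

*Proof.* Let $f$ and $f'$ be the objectives before and after the change. Suppose that the new solution is $\theta'\ne\hat\theta$, and let $\theta_t=(1-t)\hat\theta+t\theta'$. By continuity, the affected samples keep their status at $\theta_t$ for small $t>0$. Hence

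$$
0\le f(\theta_t)-f(\hat\theta)=f'(\theta_t)-f'(\hat\theta)\le t\,\big(f'(\theta')-f'(\hat\theta)\big)\le0 .
$$

So $\theta_t$ minimizes $f$, and $\hat\theta$ minimizes $f'$. The tie-break function is therefore strictly smaller at $\theta'$ than at $\hat\theta$. By convexity it is also strictly smaller at $\theta_t$, which contradicts the choice of $\hat\theta$. ∎

We next introduce other laws for the floors, to be used only in proofs. Call $b$ *admissible* if $0\le b\le\lambda$, or if $-\tfrac12\le b<0$ and the losses lie in $[0,1]$. For admissible $b$, the function $H_b(u)=[1+bu]_+e^{-\lambda u}$ is the survival function of a law on $(0,\infty)$. Denote its density by $h_b$. At every possible margin $y$,

$$
H_b(y)=e^{-\lambda y}(1+by),\qquad h_b(y)=\lambda e^{-\lambda y}\big(1+b(y-1/\lambda)\big). \tag{4}
$$

The shift by $1/\lambda$ in the second formula is the origin of the correction.

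Given admissible $b_1,\dots,b_n$, let $\mathbb P^b$ be the law under which $u_i$ has survival function $H_{b_i}$ and everything else is unchanged. Define

$$
Q^b_S(\cdot)=\mathbb P^b\big[\hat\theta_S\in\cdot\,,\ \text{no sample of }S\text{ is hidden at }\hat\theta_S\big].
$$

Also let $q_i(\theta)=1-\mathbb E[H_{b_i}(y(\theta,\xi))]$, the probability under $\mathbb P^b$ that sample $i$ is hidden at a fixed $\theta$.

**Lemma 2.** *For admissible $b_1,\dots,b_n$, measurable $\psi\ge0$ and $K\subseteq[n]$,*

$$
\mathbb E^b[\psi(\hat\theta_K)]=\sum_{S\subseteq K}\int\psi\prod_{i\in K\setminus S}q_i\;dQ^b_S, \tag{5}
$$

$$
\mathbb E\Big[\psi(\hat\theta)\prod_{i=1}^n\big(1+b_i(1-z_i)\big)\Big]=\sum_{S\subseteq[n]}\int\psi\prod_{i\notin S}(q_i+b_im)\;dQ^b_S. \tag{6}
$$

*All factors in (6) are nonnegative.*

*Proof.* By Lemma 1, the set of samples that are not hidden equals $S$ if and only if

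1. no sample of $S$ is hidden at $\hat\theta_S$, and
2. every other sample is hidden at $\hat\theta_S$.

In that case the solution is $\hat\theta_S$. The first condition involves only the samples in $S$. Conditioning on these samples and summing over $S$ gives (5).

Use the same decomposition for (6). Admissibility makes the factors on the left nonnegative. Given the samples in $S$, with $\hat\theta_S=\theta$, each $i\notin S$ independently contributes

$$
\mathbb E\big[(1+b_iy)\mathbf 1\{u_i<y\}\big]=\mathbb E\big[(1+b_iy)(1-e^{-\lambda y})\big]=q_i(\theta)+b_im(\theta)\ge0,
$$

where $y=y(\theta,\xi_i)$. It remains to show that, on the event in condition 1, the weight $\prod_{i\in S}(1+b_i(1-z_i))$ turns the law of $\hat\theta_S$ into $Q_S^b$.

Fix the data in $S$, a subset $I\subseteq S$ and the values $u_I$. Let $O$ be the set of $u_{S\setminus I}$ for which, at $\hat\theta_S$, the samples in $I$ are tied and those in $S\setminus I$ are exposed. Suppose that $O$ is nonempty.

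The coordinatewise maximum of two points of $O$ is obtained from either one by lowering floors of exposed samples. By Lemma 1, both points therefore give the same solution $\theta$. Applying that lemma again, with $y_i=y_i(\theta)$, we get

$$
O=\prod_{i\in S\setminus I}(y_i,\infty),\qquad u_i=y_i\quad(i\in I).
$$

Under $\mathbb P$, the density of $u_I$ times the probability of $O$ is

$$
\prod_{i\in I}\lambda e^{-\lambda y_i}\prod_{i\in S\setminus I}e^{-\lambda y_i}.
$$

The weight is constant on $O$. By (4), multiplying by it gives $\prod_{i\in I}h_{b_i}(y_i)\prod_{i\in S\setminus I}H_{b_i}(y_i)$, which is the corresponding quantity under $\mathbb P^b$. Integrating over $u_I$ and the data, and summing over $I$, completes the proof. ∎

Combining the two formulas gives our central identity.

**Theorem 3.** *For $b_1,\dots,b_n\in[0,\lambda]$ and measurable $\psi\ge0$,*

$$
\mathbb E\Big[\psi(\hat\theta)\prod_{i=1}^n\big(1+b_i(1-z_i)\big)\Big]
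=\sum_{J\subseteq[n]}\Big(\prod_{i\in J}b_i\Big)\,\mathbb E^b\Big[\big(\psi\,m^{|J|}\big)(\hat\theta_{[n]\setminus J})\Big]. \tag{7}
$$

*In particular, as an equality in $[-\infty,1]$,*

$$
\mathbb E\Big[\frac1n\sum_{i=1}^n\ell_i(\hat\theta)+\frac{k}{n\lambda}\Big]=\mathbb E\big[R(\hat\theta_{[n-1]})\big]. \tag{8}
$$

*Proof.* Expand the product on the right of (6), and let $J$ collect the indices at which $b_im$ is chosen. For fixed $J$, the sum over $S\subseteq[n]\setminus J$ is evaluated by (5). This proves (7).

Now take $\psi=1$, $b_i=\lambda$ for one index $i$, and $b_j=0$ for the others. Then $\mathbb E[1-z_i]=\mathbb E[m(\hat\theta_{[n]\setminus\{i\}})]$. Averaging over $i$ gives (8). ∎

To interpret (7), suppose that all decisions have the same risk $1-m$, so that any apparent gain from optimizing is overfitting. With $\psi=1$, the right side is $\prod_i(1+b_im)$. This is exactly what $n$ independent test losses would give, however large $\Theta$ is.

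## IV. Calibration Problem

We use the constants

$$
c_a=\sum_{j=0}^a\binom aj\max_{0\le p\le1}p^j(1-p)^{a-j}.
$$

Here $c_0=1$ and $c_a\le2\sqrt a$ for $a\ge1$. The bound is proved in [18] for $a\ge8$, and direct evaluation covers $a\le7$. Our main result is the following.

**Theorem 4.** *For every $n\ge1$ and $\lambda>0$, the guarantee (3) holds with*
$$\alpha=\frac{\log(4n/\delta)}{n}.$$

*Proof.* Let

$$
e_i=\frac{B-z_i}{B-R(\hat\theta)}=\frac{1+\lambda(1-z_i)}{1+\lambda m(\hat\theta)}\ge0 .
$$

Fix $A\subseteq[n]$ with $|A|=a$. Apply (7) with $b_i=\lambda$ on $A$, $b_i=0$ elsewhere, and $\psi=(1+\lambda m)^{-a}$. Only sets $J\subseteq A$ contribute. The term for $J$ is the expectation of $p^{|J|}(1-p)^{a-|J|}$, where $p=\lambda m/(1+\lambda m)$ is evaluated at $\hat\theta_{[n]\setminus J}$. Hence

$$
\mathbb E\prod_{i\in A}e_i\le c_a\le2\sqrt n .
$$

Expanding in symmetric polynomials, as in [3], gives

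$$
E:=\max_{0\le p\le1}\prod_{i=1}^n(1-p+pe_i)\le\sum_{A\subseteq[n]}\max_{0\le p\le1}p^{|A|}(1-p)^{n-|A|}\prod_{i\in A}e_i .
$$

So $\mathbb E[E]\le2\sqrt n\,c_n\le4n$. By Markov's inequality, $E\le e^{n\alpha}$ with probability at least $1-\delta$.

For $\eta\ge B$, the choice $p=(B-R(\hat\theta))/(\eta-R(\hat\theta))$ shows that

$$
\operatorname{GM}(\eta-z_i)\le E^{1/n}\big(\eta-R(\hat\theta)\big). \tag{9}
$$

When $E\le e^{n\alpha}$, this gives $R(\hat\theta)\le\rho_{\alpha,\eta}(z)$ for all $\eta\ge B$. Now use (2). ∎

For example, $n=1000$ and $\delta=0.01$ give $\alpha\approx0.0129$, against $0.0046$ for a fixed decision [3]. One may also try $L$ prespecified rates and keep the best certificate, replacing $\delta$ by $\delta/L$. The randomness of the floors can be reduced by averaging, at no cost in radius.

**Corollary 5.** *Solve (1) with $T$ independent sets of floors on the same data, and let $\bar\theta$ be the average of the solutions. Pool the $nT$ corrected losses into a vector $z$. With $\alpha=\log(4n/\delta)/n$, we have $R(\bar\theta)\le\rho_\alpha(z)$ with probability at least $1-\delta$.*

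*Proof.* The average $\bar E$ of the $T$ statistics $E$ has mean at most $4n$. Take the geometric mean of (9) over the $T$ runs. The AM–GM inequality and the convexity of $R$ bound its right side by $\bar E^{1/n}(\eta-R(\bar\theta))$. Conclude as before. ∎

If the multiplier $\eta$ is fixed in advance, the factor $4n$ can be removed in two ways.

**Theorem 6.** *Fix $\eta\ge B$ and let $b=1/(\eta-1)$.*

*(i) Let $\alpha=\log(1/\delta)/n$. For every fixed threshold $v$,*
$$\mathbb P\big[\rho_{\alpha,\eta}(z)<v\le R(\hat\theta)\big]\le\delta .$$

*(ii) Suppose that the losses lie in $[0,1]$, and fix $w\in[n]$. Independently draw $N$ uniformly from $\{n-w+1,\dots,n\}$, and run the method on the first $N$ samples. Then $R(\hat\theta)\le\rho_{\alpha,\eta}(z)$ with probability at least $1-\delta$, where*
$$\alpha=\frac{\log(\kappa/\delta)}N,\qquad \kappa=1+\frac{b(n+1)}w .$$

*Proof.* Note that $0<b\le\lambda$ and $b(\eta-x)=1+b(1-x)$. Let $W=\prod_i(1+b(1-z_i))$.

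(i) We may assume $v\le1$. Taking $\psi=\mathbf 1\{m\le1-v\}$ in (7) gives
$$\mathbb E\big[W\,\mathbf 1\{R(\hat\theta)\ge v\}\big]\le(1+b(1-v))^n.$$
The inequality $\rho_{\alpha,\eta}(z)<v$ says that $W$ exceeds the right side by a factor greater than $1/\delta$. Markov's inequality applies.

(ii) Put $n_0=n-w+1$ and $s=1/(1+bm)\in[1/(1+b),1]$. It suffices to show $\mathbb E[Ws(\hat\theta)^N]\le\kappa$. Apply (7) for each value $j$ of $N$, and group the terms by $\nu=j-|J|$:

$$
\mathbb E\big[Ws(\hat\theta)^N\big]=\frac1w\sum_{\nu=0}^n\mathbb E^b\sum_{j=\max(\nu,n_0)}^n\binom j\nu s^\nu(1-s)^{j-\nu}.
$$

On the right, $s$ is evaluated at $\hat\theta_{[\nu]}$. Multiplied by $s$, a summand is the probability that success number $\nu+1$ in Bernoulli($s$) trials occurs at trial $j+1$. The inner sum is therefore at most

$$
s^{-1}\,\mathbb P[\operatorname{Bin}(n_0,s)\le\nu]\le(1+b)\,\mathbb P\big[\operatorname{Bin}\big(n_0,\tfrac1{1+b}\big)\le\nu\big].
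$$

The last probabilities sum over $\nu=0,\dots,n$ to $n+1-n_0/(1+b)$. The total is thus at most $((1+b)(n+1)-n_0)/w=\kappa$. ∎

Part (i) tests whether the optimized decision meets a given specification, using the fixed-decision radius. In part (ii), if $b=O(n^{-1/2})$ and $w$ is of order $n^{3/4}$, then $\kappa\to1$ while only a vanishing fraction of the data is dropped.

Equation (8) shows that the correction is right on average. The next result bounds the conservatism with high probability.

**Theorem 7.** *Suppose that the losses lie in $[0,1]$ and $\lambda\le1$. Let $\alpha=\log(4n/\delta)/n$ and fix $0<b\le\lambda/2$. With probability at least $1-\delta$,*

$$
\rho_\alpha(z)\le R(\hat\theta)+\frac{2\alpha}b+2bV,
$$

*where $V=\frac1n\sum_i(z_i-\bar z)^2\le\frac12+\frac{2k}{n\lambda^2}$ and $\bar z$ is the mean of the $z_i$.*

*Proof.* Let $x_i=1-z_i$, $W=\prod_i(1-bx_i)$ and $s=1-bm\ge\frac12$. Use Lemma 2 with all parameters equal to $-b$. Write $q$ for the common function $q_i$, and $Q_j$ for the measure attached to a set of $j$ samples. Then $D=q-bm\ge0$ and $q=D+1-s$.

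For $\nu\ge n$, apply (5) to $\nu$ samples and keep one term of each binomial expansion:

$$
\begin{aligned}
1=\sum_{j=0}^{\nu}\binom\nu j\int q^{\nu-j}dQ_j
&\ge\sum_{j=0}^n\binom\nu j\binom{\nu-j}{n-j}\int D^{n-j}(1-s)^{\nu-n}dQ_j\\
&=\binom\nu n\,\mathbb E\big[W(1-s(\hat\theta))^{\nu-n}\big].
\end{aligned}
$$

The last step uses $\binom\nu j\binom{\nu-j}{n-j}=\binom\nu n\binom nj$ and (6). Since $s\ge\frac12$,

$$
\sum_{\nu=n}^{2n}\binom\nu n(1-s)^{\nu-n}s^{n+1}=\mathbb P[\operatorname{Bin}(2n+1,s)\ge n+1]\ge\tfrac12 .
$$

Summing over $\nu=n,\dots,2n$ therefore gives $\mathbb E[Ws(\hat\theta)^{-n}]\le2(n+1)\le4n$. So with probability at least $1-\delta$,

$$
R(\hat\theta)\ge1-\frac{1-e^{-\alpha}\operatorname{GM}(1-bx_i)}b .
$$

Taking $\eta=1+1/b$ in (2) gives

$$
\rho_\alpha(z)\le1+\frac{1-e^{-\alpha}\operatorname{GM}(1+bx_i)}b .
$$

For numbers bounded below by $a>0$, the arithmetic mean exceeds the geometric mean by at most their variance divided by $2a$ [19]. As $1\pm bx_i\ge\frac12$, the two geometric means above sum to at least $2-2b^2V$. Subtracting the displays yields
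$$\rho_\alpha(z)-R(\hat\theta)\le\frac{2-e^{-\alpha}(2-2b^2V)}b\le\frac{2\alpha}b+2bV.$$

Finally, the losses have empirical variance at most $\frac14$, and the corrections have empirical variance at most $k/(n\lambda^2)$. This gives the bound on $V$. ∎

If $2\sqrt\alpha\le\lambda\le1$, the choice $b=\sqrt\alpha$ bounds the conservatism by $\sqrt\alpha\,(3+4k/(n\lambda^2))$. This is at most $7\sqrt\alpha$ whenever $k\le n\lambda^2$, even if the correction $k/(n\lambda)$ is much larger.

It remains to check that the floors do not spoil the decision.

**Proposition 8.** *Suppose that the losses lie in $[0,1]$. Let $\alpha\ge0$ and $\eta=1+2/\lambda$, and fix $\theta\in\Theta$. With probability at least $1-\delta$,*

$$
\rho_{\alpha,\eta}(z)\le R(\theta)+\frac{r(\theta)-r(\hat\theta)}n+\frac{3\lambda}4+\frac{2(k+n\alpha)}{n\lambda}+\sqrt{\frac{\log(1/\delta)}{2n}} .
$$

*Proof.* Let $b=\lambda/2$. Then
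$$\log(1+b(1-z_i))\ge by_i(\hat\theta)-b^2/2-\mathbf 1\{i\text{ is tied}\}\log2 .$$
Using $e^x\ge1+x$ in the definition of $\rho_{\alpha,\eta}$, we obtain

$$
\rho_{\alpha,\eta}(z)\le\frac1n\sum_i\ell_i(\hat\theta)+\frac\lambda4+\frac{2(k+n\alpha)}{n\lambda}.
$$

By optimality, $\sum_i\ell_i(\hat\theta)\le r(\theta)-r(\hat\theta)+\sum_i\max\{\ell_i(\theta),1-u_i\}$. The last summands are iid and lie in $[0,1]$. Their mean is at most $R(\theta)+\lambda/2$, because $\mathbb E\min(y,u_i)\ge y-\lambda y^2/2$ for fixed $y\ge0$. Hoeffding's inequality completes the proof. ∎

## V. Case Studies

The certificate uses only the observed ties. The first two examples explain why there are often few of them. The third shows what can happen without floors.

### A. Finite-dimensional and sparse decisions

**Proposition 9.** *Let $\Theta\subseteq\mathbb R^d$, and let each $\ell(\cdot,\xi)$ be the restriction of a finite convex function on $\mathbb R^d$. Fix a countable family of affine subspaces. Almost surely, $k\le\dim F$ for every member $F$ that contains $\hat\theta$.*

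*Proof.* Condition on the data. Fix $F$ and a set $I$ of $\dim F+1$ indices. If $\hat\theta\in F$ and all samples in $I$ are tied, then $u_I$ lies in the image of $F$ under $\theta\mapsto(y_i(\theta))_{i\in I}$. This map is locally Lipschitz, so the image is Lebesgue null in $\mathbb R^I$. Since $u_I$ has a density, a countable union bound finishes the proof. ∎

In particular, $k$ is at most the number of nonzero entries of $\hat\theta$. For a portfolio on the simplex, $k$ is less than the number of assets held, and the number of assets on offer does not appear in the certificate. The same holds for randomized choices among finitely many models with arbitrary losses bounded above, since the loss is linear in the mixing weights.

We also obtain a guarantee that is known before the program is solved.

**Corollary 10.** *In the setting of Proposition 9, let $r=0$ and let the losses lie in $[0,1]$ on $\Theta$. Suppose that*
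$$\lambda:=\sqrt{\frac{d+\log(3/\delta)}n}\le1 .$$
*Use the method of Theorem 6(ii) with $w=\lceil n/2\rceil$ and $\eta=1+2/\lambda$. For every fixed $\theta\in\Theta$, with probability at least $1-2\delta$,*

$$
R(\hat\theta)\le\rho_{\alpha,\eta}(z)\le R(\theta)+6\sqrt{\frac{d+\log(3/\delta)}n}.
$$

*Proof.* The first inequality is Theorem 6(ii). For the second, apply Proposition 8 conditionally on $N$. Since $N\ge n/2$, $\kappa\le3$ and $k\le d$, its last three terms are at most $3\lambda/4$, $4\lambda$ and $\lambda$. ∎

### B. Support vector machines

In infinite dimension, regularization controls the number of ties.

**Proposition 11.** *Let $\Theta$ lie in a Hilbert space, let the losses be $G$-Lipschitz in $\theta$, and let $r(\theta)=n\sigma\|\theta\|^2/2$ with $\sigma>0$. Then $\mathbb E[k]\le\lambda G^2/\sigma$.*

*Proof.* Let $\theta'=\hat\theta_{[n]\setminus\{i\}}$. We use the stability argument of [20]. Adding the strong convexity inequalities for the two programs gives $n\sigma\|\hat\theta-\theta'\|^2\le G\|\hat\theta-\theta'\|$. Hence $y_i(\hat\theta)\le y_i(\theta')+G^2/(n\sigma)$.

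If $u_i<y_i(\theta')$, then sample $i$ is hidden by Lemma 1. A tie therefore requires
$$y_i(\theta')\le u_i\le y_i(\theta')+G^2/(n\sigma).$$
This interval is independent of $u_i$, whose density is at most $\lambda$. Sum over $i$. ∎

This covers a support vector machine without offset on a ball of a separable reproducing kernel Hilbert space with bounded kernel, once the hinge loss is scaled to $[0,1]$. With probability at least $1-\lambda G^2/\sigma$, no training loss needs a correction.

### C. A planar problem without floors

The following construction adapts Feldman's examples of overfitting in convex problems [21].

**Proposition 12.** *Let $B\ge1$, and let $\mathcal A\subseteq\Delta^{n+1}$ be compact and invariant under permutations of $(\mu_1,\dots,\mu_n)$. Suppose that $\mu_0$ has a unique maximizer over $\mathcal A$, with value $a<1$. For every $\varepsilon\in(0,1)$ there are a polygon $\Theta\subset\mathbb R^2$, convex piecewise affine losses with values in $[0,1]$ on $\Theta$, and a distribution with the following property. With probability at least $1-\varepsilon$, the proxy cost*

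$$
\max_{\mu\in\mathcal A}\Big\{\mu_0B+\sum_{i=1}^n\mu_i\ell_i(\theta)\Big\}
$$

*has a unique minimizer, which is a vertex with proxy cost at most $aB+\varepsilon$ and risk at least $1-\varepsilon$.*

*Proof.* Let $\xi$ be uniform on $[M]$ with $M\ge n^2/\varepsilon$, and let $v_\xi=(1,2^{-\xi})$. For each $n$-element set $S\subset[M]$, let $\theta_S$ be the unit vector in the direction of $\sum_{\xi\in S}v_\xi$. These vectors are distinct. Let $\Theta$ be their convex hull.

Choose $C$ such that $C(1-\langle\theta_S,\theta_{S'}\rangle)\ge1$ whenever $S\ne S'$. For $0<t\le\varepsilon/4$, define

$$
\ell(\theta,\xi)=\max\Big\{t\big(2-\langle v_\xi,\theta\rangle\big),\ \max_{S\not\ni\xi}\big[1-C(1-\langle\theta_S,\theta\rangle)\big]\Big\}.
$$

At $\theta_S$, the loss equals $1$ for $\xi\notin S$. For $\xi\in S$ it equals the first term, which is at most $\varepsilon$.

With probability at least $1-\varepsilon$ the samples are distinct and form a set $S$. Then $\theta_S$ has the stated proxy cost and risk. Let $\mu$ be a worst-case weight vector at $\theta_S$. The proxy cost at any $\theta$ exceeds that at $\theta_S$ by at least

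$$
t\,\Big\langle\sum_{i=1}^n\mu_iv_{\xi_i},\ \theta_S-\theta\Big\rangle .
$$

As $t\to0$, every such $\mu$ approaches the maximizer of $\mu_0$, whose sample weights all equal $(1-a)/n$ by symmetry. So $\sum_i\mu_iv_{\xi_i}$ approaches a positive multiple of $\theta_S$. For small $t$, the inner product is therefore positive at every other vertex, and hence on $\Theta\setminus\{\theta_S\}$. There are finitely many possible samples, so one $t$ works for all of them. ∎

The hypothesis holds for $\mathcal A_\alpha$ with $a=1-e^{-\alpha}$. By strict convexity, it also holds for the Kullback–Leibler balls of [1] that contain no vertex of the simplex. Thus these deterministic ordered risks can report a cost near zero for a decision whose cost is near one. Corollary 10 applies to the same losses with $d=2$.

## References

[1] P. Coppens and P. Patrinos, "Ordered risk minimization: Learning more from less data," arXiv:2303.09196, 2023.

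[2] N. Vlassis and P. S. Thomas, "An exact distribution-free test for means of nonnegative random variables," preprint, 2026.

[3] J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith, "Combining e-values using demi-supermartingales," arXiv:2603.10329, 2026.

[4] J. C. Duchi, P. W. Glynn and H. Namkoong, "Statistics of robust optimization: A generalized empirical likelihood approach," *Math. Oper. Res.*, vol. 46, 2021.

[5] H. Lam, "Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization," *Oper. Res.*, vol. 67, 2019.

[6] J. C. Duchi and H. Namkoong, "Variance-based regularization with convex objectives," *J. Mach. Learn. Res.*, vol. 20, 2019.

[7] N. Cesa-Bianchi, A. Conconi and C. Gentile, "On the generalization ability of on-line learning algorithms," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[8] M. C. Campi and S. Garatti, "Wait-and-judge scenario optimization," *Math. Program.*, vol. 167, 2018.

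[9] S. Garatti and M. C. Campi, "Risk and complexity in scenario optimization," *Math. Program.*, vol. 191, 2022.

[10] "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351.

[11] "Simultaneous risk certification and robustness to distributional shift for scenario decisions," arXiv:2612.41884.

[12] A. Carè, S. Garatti and M. C. Campi, "Scenario min-max optimization and the risk of empirical costs," *SIAM J. Optim.*, vol. 25, 2015.

[13] V. Gupta and P. Rusmevichientong, "Small-data, large-scale linear optimization with uncertain objectives," *Manage. Sci.*, vol. 67, 2021.

[14] G. Iyengar, H. Lam and T. Wang, "Optimizer's information criterion: Dissecting and correcting bias in data-driven optimization," arXiv:2306.10081, 2023.

[15] S. Zuyev, "Stopping sets: Gamma-type results and hitting properties," *Adv. Appl. Probab.*, vol. 31, 1999.

[16] H. M. Hudson, "A natural identity for exponential families with applications in multiparameter estimation," *Ann. Statist.*, vol. 6, 1978.

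[17] Y. Li, Y. Liu and J. Zhu, "Quantile regression in reproducing kernel Hilbert spaces," *J. Amer. Statist. Assoc.*, vol. 102, 2007.

[18] A. Maurer, "A note on the PAC Bayesian theorem," arXiv:cs/0411099, 2004.

[19] D. I. Cartwright and M. J. Field, "A refinement of the arithmetic mean–geometric mean inequality," *Proc. Amer. Math. Soc.*, vol. 71, 1978.

[20] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[21] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," in *Proc. NeurIPS*, 2016.

[22] J. Honda and A. Takemura, "An asymptotically optimal bandit algorithm for bounded support models," in *Proc. COLT*, 2010.

## Appendix A. Preliminaries

The following is a form of the duality in [22].

**Lemma 13.** *Equation (2) holds for all $\alpha\ge0$ and $z_1,\dots,z_n\le B$.*

*Proof.* For $\mu\in\mathcal A_\alpha$ and $\eta\ge B$, the AM–GM inequality gives

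$$
\eta-\mu_0B-\sum_i\mu_iz_i\ge\sum_i\mu_i(\eta-z_i)\ge\operatorname{GM}(n\mu_i)\operatorname{GM}(\eta-z_i)\ge e^{-\alpha}\operatorname{GM}(\eta-z_i).
$$

So $\rho_\alpha(z)\le\rho_{\alpha,\eta}(z)$.

Conversely, take $v<\inf_{\eta\ge B}\rho_{\alpha,\eta}(z)$. Then $v<B$, and we set $e_i=(B-z_i)/(B-v)$. Substituting $p=(B-v)/(\eta-v)$ shows that $\prod_i(1-p+pe_i)\le e^{n\alpha}$ for all $p\in(0,1]$. The same holds at $p=0$.

Let $p$ maximize this product over $[0,1]$. The maximum is at least one, so $\mu_i=1/(n(1-p+pe_i))$ is well defined for $i\in[n]$. These weights satisfy
$$(1-p)\sum_i\mu_i+p\sum_i\mu_ie_i=1,$$
and the logarithmic derivative of the product is $n(\sum_i\mu_ie_i-\sum_i\mu_i)$. Whether $p=0$, $0<p<1$ or $p=1$, the optimality condition now gives $\sum_i\mu_i\le1$ and $\sum_i\mu_ie_i\le1$.

With $\mu_0=1-\sum_i\mu_i$, we obtain $\mu\in\mathcal A_\alpha$ and

$$
\rho_\alpha(z)\ge B-(B-v)\sum_i\mu_ie_i\ge v .
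$$

Letting $v$ increase to the infimum proves the claim. ∎
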